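# Eigenvalues and eigenvectors of Gaussian kernel matrices: the flat-limit structure without the limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a smooth kernel matrix is well understood in the flat limit, where the nodes are fixed and the scale parameter $\varepsilon$ tends to $0$. We show that for the Gaussian kernel much of this structure persists at fixed $\varepsilon$, uniformly in the number and the position of the nodes. Let the nodes lie in a ball of radius $R$ in $\mathbb R^d$, and let $\mathcal E_m$ be the sum of the eigenvalues that remain when the $\binom{m+d-1}{d}$ largest are removed. We prove that $\mathcal E_{m+k}\le \frac{(2\varepsilon^2R^2)^k}{k!}\,\mathcal E_m$ for all $m$, $k$ and $\varepsilon$.

We then obtain the following for $d\ge2$, with constants that depend only on $d$ and on an upper bound for $\varepsilon R$. At most $O(j^{1-1/d})$ eigenvalues are within a factor $2$ of the $j$-th, and this also holds for inverse multiquadrics. The eigenvector matrix is nearly banded, with bandwidth $O(j^{1-1/d})$, in a basis of weighted discrete orthogonal polynomials adapted to the nodes and to $\varepsilon$. Applications are given to Nyström approximation, to determinantal point processes and to the dependence of eigenspaces on $\varepsilon$.

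**Key words.** kernel matrices, flat limit, eigenvalues, eigenvectors, orthogonal polynomials, Hilbert function, determinantal point processes

**MSC codes.** 15A18, 15A42, 47B34, 60G55, 65D12

## 1. Introduction

Many questions in scattered data approximation, statistics and machine learning reduce to questions about the spectrum of a kernel matrix
$$
K=K(\varepsilon)=\big[\psi(\varepsilon\|x_i-x_j\|)\big]_{i,j=1}^n,\qquad x_1,\dots,x_n\in\mathbb R^d. \tag{1.1}
$$
For smooth kernels, Usevich and Barthelmé [21] describe this spectrum as $\varepsilon\to0$ for an arbitrary fixed set of nodes. The eigenvalues split into groups of orders $1,\varepsilon^2,\varepsilon^4,\dots$. The size of the $m$-th group is at most the number of monomials of degree $m$, and its eigenvectors tend to discrete orthogonal polynomials of that degree.

In applications $\varepsilon$ is fixed, $n$ is large, and the nodes may form clusters or lie close to curves. The flat-limit expansions say little about this case, because their range of validity depends on the nodes (Example 2.3). What is known uniformly in the nodes are *absolute* bounds, such as $\lambda_j\le Cn\exp(-cj^{1/d})$. These do not compare one eigenvalue with another. They would allow the spectrum to drop early and then stay on a long plateau, and they give no gaps with which to locate eigenvectors.

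In this work we prove *relative* bounds for all node sets in a ball of radius $R$. In items 2–4 below, $d\ge2$ and the constants depend only on $d$, the kernel and an upper bound for $\varepsilon R$, which need not be small. We show that:

1. For the Gaussian kernel, the spectral tails $\mathcal E_m=\sum_{j>\binom{m+d-1}{d}}\lambda_j$ satisfy
$$
\mathcal E_{m+k}\le\frac{(2\varepsilon^2R^2)^k}{k!}\,\mathcal E_m \tag{1.2}
$$
for all $d$, $\varepsilon$, $m$ and $k$. The case $m=0$ is the classical bound obtained by truncating a Taylor series. The inequality says that this bound can be restarted at any depth in the spectrum.

2. For Gaussian and inverse multiquadric kernels, the eigenvalues decrease by a factor $\min(\varepsilon^2R^2,1/2)$ within $O(j^{1-1/d})$ indices after the $j$-th. The exponent is optimal. For nodes on a fixed algebraic variety of dimension at least $2$, that dimension replaces $d$.

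3. For the Gaussian kernel, there is a sequence of monomials whose weighted Gram–Schmidt basis $q_1,\dots,q_n$ has the following property. Up to a small error, the $j$-th eigenvector is a combination of the $q_i$ with $|i-j|=O(j^{1-1/d})$.

4. For the Gaussian kernel, some Nyström approximation with $j+O(j^{1-1/d})$ nodes is at least as accurate as the best approximation of rank $j$. Lipschitz statistics of the associated determinantal process have variance $O(N^{1-1/d})$, where $N\ge1$ is the expected sample size. Changing $\varepsilon$ by a bounded factor moves the leading $j$-dimensional eigenprojector by $O(j/\log j)$ in squared Frobenius norm.

**Relation to previous works.** The flat limit was introduced by Driscoll and Fornberg [12]. Its eigenvalues were studied in [20, 22, 5, 10], and the eigenvectors for $d>1$ were determined in [21]; see [11] for related results on Vandermonde matrices. From [21] we take the use of regularised inverses as a probe of the spectrum, and the link between group sizes and Hilbert functions. Absolute bounds that are uniform in the data appear in [8], and in [1] for data on varieties. A recent account of the resulting ill-conditioning is [16].

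Relative information is classical in one variable. Total positivity shows that the Gaussian kernel matrix has simple spectrum [15], and Beckermann and Townsend [6] bound ratios of singular values of matrices with low displacement rank. Neither structure is available for general nodes when $d>1$, and we know of no earlier relative bound of the above kind in that case. Our main inequality is modelled on Macaulay's theorem on the growth of Hilbert functions [19]. Its proof combines the shift operators of the Hardy space of the ball (see [2]) with Jensen's trace inequality [13]. For eigenvectors we use determinantal column selection [7] and a coupling theorem of Lyons [18]. The sum rule of Section 6 is an analogue of those used by Harrell and Stubbe [14] for differential operators.

Section 2 sets up notation. The main inequality is proved in Section 3 for a class of matrices in "dot-product form". It is applied to eigenvalues in Section 4 and to eigenvectors in Section 5. Section 6 treats determinantal processes and the dependence on $\varepsilon$.

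## 2. Kernel matrices and related tools

### 2.1. Notation and assumptions

The nodes are distinct and, after a translation, satisfy $\|x_i\|\le R$. We put $\theta=2\varepsilon^2R^2$. The kernel is either the Gaussian $\psi(t)=e^{-t^2}$ or an inverse multiquadric $\psi(t)=(1+t^2)^{-b}$ with $b>0$.

The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n>0$, with orthonormal eigenvectors $u_1,\dots,u_n$. We write $\Pi_j$ for the orthogonal projector onto the span of $u_1,\dots,u_j$. The *regularised inverse* and its trace are
$$
M(\tau)=K(K+\tau I)^{-1},\qquad N(\tau)=\operatorname{tr}M(\tau),\qquad\tau>0 .
$$
The symbols $\preceq$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Loewner order, the Frobenius norm and the trace norm. We write $(a)_k=a(a+1)\cdots(a+k-1)$.

In $D$ variables, the numbers of monomials of degree $m$ and of degree at most $m$ are
$$
H_m=\frac{(D)_m}{m!},\qquad P_m=\binom{m+D}{D},\qquad H_{-1}=P_{-1}=0 .
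$$
The Vandermonde matrix of the nodes is $V_{\le m}=[x_i^\alpha]_{i\le n,\,|\alpha|\le m}$. From Section 4 on we use the following hypothesis.

**Assumption (A).** For given $t_0>0$, $A\ge1$ and $\delta>1$, we have $\varepsilon R\le t_0$ and
$$
\operatorname{rank}V_{\le m}\le A(m+1)^\delta\qquad\text{for all }m\ge0. \tag{2.1}
$$

If $d\ge2$, *every* node set satisfies (2.1) with $A=1$ and $\delta=d$. Nodes on an algebraic variety of dimension at most $\delta$ satisfy it with $A$ depending only on the variety.

We write $\nu=1-1/\delta\in(0,1)$. The letter $C$ denotes constants that depend only on $d,\delta,A,t_0$ and $b$, and may change from line to line. We will use the elementary inequalities
$$
\frac{x-y}{\delta x^\nu}\le x^{1/\delta}-y^{1/\delta}\le\frac{x-y}{x^\nu}\qquad(0\le y<x), \tag{2.2}
$$
$$
0\le x\le C(y+x)^\nu\ \text{ and }\ y\ge1\quad\Longrightarrow\quad x\le C'y^\nu . \tag{2.3}
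$$
To check (2.3), treat the cases $x\le y$ and $x>y$ separately.

### 2.2. The dot-product form

**Definition 2.1.** A matrix $K$ is in *dot-product form* if
$$
K_{ij}=w_iw_j\sum_{m\ge0}\omega_mH_m\,(z_i^{\mathsf T}z_j)^m ,
$$
where $w_i>0$, $\omega_m>0$, $z_i\in\mathbb R^D$, $\|z_i\|\le r$ and $\sum_m\omega_mH_mr^{2m}<\infty$. For integers $k\ge1$ and $p\ge0$ we set
$$
\kappa_{k,p}=r^{2k}\sup_{m\ge p}\frac{\omega_{m+k}}{\omega_m},
$$
and we assume that these numbers are finite.

Note that $\kappa_{ks,p}\le\kappa_{k,p}^{\,s}$ for every integer $s\ge1$.

**Example 2.2.** The Gaussian kernel matrix has this form with
$$
D=d,\quad z_i=\sqrt2\,\varepsilon x_i,\quad w_i=e^{-\varepsilon^2\|x_i\|^2},\quad\omega_m=\frac1{(d)_m},\quad r^2=\theta,\quad\kappa_{k,p}=\frac{\theta^k}{(d+p)_k}.
$$

For inverse multiquadrics, put $y_i=\varepsilon x_i$ and $z_i=(\sqrt2\,y_i,\|y_i\|^2)/(1+\|y_i\|^2)\in\mathbb R^{d+1}$. Then
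$$
1+\|y_i-y_j\|^2=(1+\|y_i\|^2)(1+\|y_j\|^2)(1-z_i^{\mathsf T}z_j).
$$
The binomial series gives a dot-product form with $D=d+1$, $w_i=(1+\|y_i\|^2)^{-b}$ and $\omega_m=(b)_m/(D)_m$. Here
$$
r^2=1-(1+\varepsilon^2R^2)^{-2}\le\theta,\qquad\kappa_{k,0}\le r^{2k}\max\{1,(b)_k/(D)_k\},
$$
and $r<1$ for every $\varepsilon$. A polynomial of degree at most $m$ in $z$ is a polynomial of degree at most $2m$ in $y$ divided by $(1+\|y\|^2)^m$. Hence, if the $x_i$ satisfy (2.1), so do the $z_i$, with $2^\delta A$ in place of $A$.

### 2.3. The flat limit

We recall the result of [21, Section 6], which we use only to discuss sharpness. Fix the nodes and let $\varepsilon\to0$. Then exactly $\operatorname{rank}V_{\le m}-\operatorname{rank}V_{\le m-1}$ eigenvalues have order $\varepsilon^{2m}$. Their limiting eigenvectors span the $m$-th block of the orthogonal factor in the QR factorisation of the Vandermonde matrix.

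**Example 2.3.** Take the nodes $(-1,0)$, $(0,\zeta)$, $(1,0)$. Then $\lambda_3$ has order $\varepsilon^2$ if $\zeta\ne0$ and order $\varepsilon^4$ if $\zeta=0$. Since $K$ is continuous in $\zeta$, the range of $\varepsilon$ in which the first behaviour is visible shrinks as $\zeta\to0$. The expansions are therefore not uniform, even for three nodes.

## 3. A growth inequality for matrices in dot-product form

### 3.1. Statement

Call $g:[0,\infty)\to[0,1]$ *admissible* if it is concave and non-decreasing, with $g(0)=0$. Then $\operatorname{tr}g(K)$ is a smoothed count of the large eigenvalues. The two examples we need are $\lambda/(\lambda+\tau)$ and $\min(\lambda/\tau,1)$.

**Theorem 3.1.** *Let $K$ be in dot-product form, let $g$ be admissible, and let $k\ge1$.*

1. *For every $m\ge0$,*
$$
\frac{\operatorname{tr}g(K)-P_{m+k-1}}{H_{m+k}}\le\frac{\operatorname{tr}g(\kappa_{k,0}K)-P_{m-1}}{H_m}. \tag{3.1}
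$$

2. *If the points $z_i$ satisfy (2.1) with $\delta>1$, then for every $p\ge0$,*
$$
\big(\operatorname{tr}g(K)\big)^{1/\delta}\le\big(\operatorname{tr}g(\kappa_{k,p}K)+Ap^\delta\big)^{1/\delta}+ck, \tag{3.2}
$$
*where $c=DA^{1/\delta}\big(1+\max\{1,(\delta-1)^{-1}\}\big)$.*

In words, multiplying $K$ by $\kappa_{k,0}$ lowers the eigenvalue count by at most $k$ polynomial degrees. The proof is given in Section 3.3.

### 3.2. Using Theorem 3.1

Let $\mathcal E_m=\sum_{j>P_{m-1}}\lambda_j$. This is the smallest trace-norm error of an approximation of $K$ of rank at most $P_{m-1}$.

**Corollary 3.2.** *For $K$ in dot-product form, $m\ge0$ and $k\ge1$,*
$$
\frac{\mathcal E_{m+k}}{H_{m+k}}\le\kappa_{k,0}\,\frac{\mathcal E_m}{H_m}.
$$
*In particular, (1.2) holds for the Gaussian kernel, for all $\varepsilon>0$ and all nodes in a ball of radius $R$.*

*Proof.* We may assume $P_{m+k-1}<n$. Take $g(\lambda)=\min(\lambda/\tau,1)$ with $\tau=\lambda_{P_{m+k-1}+1}$. Then
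$$
\operatorname{tr}g(K)=P_{m+k-1}+\mathcal E_{m+k}/\tau,\qquad\operatorname{tr}g(\kappa_{k,0}K)\le P_{m-1}+\kappa_{k,0}\mathcal E_m/\tau,
$$
and (3.1) gives the claim. For the Gaussian kernel, $\kappa_{k,0}=\theta^k/(d)_k$ and $H_{m+k}/H_m=(m+d)_k/(m+1)_k\le(d)_k/k!$. ∎

**Remark 3.3 (Sharpness).** If $V_{\le m+k}$ has full column rank, both sides of (1.2) have order $\varepsilon^{2m+2k}$ as $\varepsilon\to0$. The inequality becomes false if the next larger eigenvalue is added to its left side. The constant $2\varepsilon^2R^2$ cannot be lowered either: for nodes on the sphere of radius $R$ with mean zero, first-order perturbation gives $\mathcal E_1/\mathcal E_0=2\varepsilon^2R^2+O(\varepsilon^4)$.

**Remark 3.4 (Macaulay's theorem).** Apply (3.1) to the Gaussian kernel with $k=1$ and $g(\lambda)=\lambda/(\lambda+\varepsilon^{2l+1})$, and let $\varepsilon\to0$. We find that $\operatorname{rank}V_{\le l-1}\le P_{m-1}$ implies $\operatorname{rank}V_{\le l}\le P_m$, for all $l$ and $m$. This is a weak form of Macaulay's bound [19]. Theorem 3.1 extends it from ranks to numerical ranks.

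### 3.3. Proof of the main theorem

We work in $\ell^2=\ell^2(\mathbb N^D)$, whose coordinates correspond to monomials. For $k\ge0$ define
$$
\varphi_k(z)_\alpha=\Big(\frac{\omega_{|\alpha|+k}\,(D)_{|\alpha|}}{\alpha!}\Big)^{1/2}z^\alpha,\qquad T_k=r^{2k}\sum_{i=1}^nw_i^2\,\varphi_k(z_i)\varphi_k(z_i)^{\mathsf T}.
$$
By the multinomial theorem, $T_k$ has the same non-zero eigenvalues as the Gram matrix
$$
K^{(k)}=r^{2k}\sum_{m\ge0}\omega_{m+k}G_m,\qquad G_m=H_m\big[w_iw_j(z_i^{\mathsf T}z_j)^m\big]_{i,j}\succeq0 .
$$
In particular $K^{(0)}=K$. Put $J_k=\operatorname{tr}g(T_k)=\operatorname{tr}g(K^{(k)})$.

Let $\gamma_m=H_{m-1}/H_m$. Thus $\gamma_0=0$ and $\gamma_m=m/(m+D-1)$ for $m\ge1$, a non-decreasing sequence.

**Lemma 3.5.** *Fix $k\ge0$ and let $t_m=\sum_{|\alpha|=m}g(T_k)_{\alpha\alpha}$. Then*
$$
J_k=\sum_mt_m,\qquad J_{k+1}\ge\sum_m\gamma_mt_m,\qquad0\le t_m\le H_m .
$$
*Moreover, $t_0+\dots+t_m$ is at most the rank of $[z_i^\alpha]_{i\le n,\,|\alpha|\le m}$.*

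*Proof.* For $a=1,\dots,D$, let $e_a$ be the $a$-th unit multi-index and define a bounded operator on $\ell^2$ by
$$
(B_af)_\alpha=\Big(\frac{\alpha_a+1}{|\alpha|+D}\Big)^{1/2}f_{\alpha+e_a}.
$$
Direct substitution gives
$$
B_a\varphi_k(z)=z^{(a)}\varphi_{k+1}(z),\qquad\sum_aB_aB_a^*=I,\qquad\sum_aB_a^*B_a=\operatorname{diag}(\gamma_{|\alpha|}), \tag{3.3}
$$
where $z^{(a)}$ is the $a$-th coordinate of $z$. Since $\|z_i\|\le r$, the first identity implies $\sum_aB_aT_kB_a^*\preceq T_{k+1}$.

Let $f$ be a unit vector. By the second identity, the spectral measures of $T_k$ at the vectors $B_a^*f$ add up to a probability measure. Monotonicity of $g$ and Jensen's inequality give
$$
g\big(\langle T_{k+1}f,f\rangle\big)\ge g\Big(\sum_a\langle T_kB_a^*f,B_a^*f\rangle\Big)\ge\sum_a\langle g(T_k)B_a^*f,B_a^*f\rangle .
$$
We sum over an orthonormal basis of eigenvectors of the finite-rank operator $T_{k+1}$. With the third identity in (3.3), this gives
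$$
J_{k+1}\ge\sum_a\operatorname{tr}\big(B_ag(T_k)B_a^*\big)=\sum_m\gamma_mt_m .
$$

The bounds on $t_m$ follow from $0\preceq g(T_k)\preceq I$. Finally, the range of $g(T_k)$ lies in the span of the $\varphi_k(z_i)$. Its compression to the coordinates $|\alpha|\le m$ is therefore a positive contraction of rank at most that of $[z_i^\alpha]_{|\alpha|\le m}$. The trace of such a contraction is at most its rank. ∎

*Proof of Theorem 3.1.* We first bound $J_k$. By the definition of $\kappa_{k,p}$,
$$
K^{(k)}\preceq r^{2k}\sum_{m<p}\omega_{m+k}G_m+\kappa_{k,p}K .
$$
The sum is empty if $p=0$, and has rank at most $Ap^\delta$ under (2.1). Weyl's inequalities give, in the two cases,
$$
J_k\le\operatorname{tr}g(\kappa_{k,0}K),\qquad J_k\le\operatorname{tr}g(\kappa_{k,p}K)+Ap^\delta . \tag{3.4}
$$
It remains to compare $J_k$ with $J_0=\operatorname{tr}g(K)$. Let $i\ge0$, and let $t_l$ be the numbers of Lemma 3.5 for $T_i$.

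*Part 1.* For $m\ge1$, monotonicity of $\gamma_l$ gives
$$
J_{i+1}-\gamma_mJ_i\ge\sum_l(\gamma_l-\gamma_m)t_l\ge\sum_{l<m}(\gamma_l-\gamma_m)H_l=P_{m-2}-\gamma_mP_{m-1}.
$$
Equivalently,
$$
\frac{J_i-P_{m-1}}{H_m}\le\frac{J_{i+1}-P_{m-2}}{H_{m-1}} .
$$
Apply this for $i=0,\dots,k-1$, with $m+k-i$ in place of $m$. Together with (3.4), this proves (3.1).

*Part 2.* Suppose $J_i>0$ and put $x=(J_i/A)^{1/\delta}$. We have $1-\gamma_l\le D/(l+1)$. Summation by parts and the rank bound of Lemma 3.5 give
$$
J_i-J_{i+1}\le D\sum_{l\ge0}\frac{t_l}{l+1}\le D\sum_{l\ge1}\frac{\min(J_i,Al^\delta)}{l(l+1)}\le D\Big(A\sum_{1\le l\le x}l^{\delta-2}+\frac{J_i}x\Big).
$$
The last sum is at most $\max\{1,(\delta-1)^{-1}\}x^{\delta-1}$, and $Ax^{\delta-1}=J_i/x=A^{1/\delta}J_i^\nu$. Hence $J_i-J_{i+1}\le cJ_i^\nu$.

By (2.2), $J_i^{1/\delta}\le J_{i+1}^{1/\delta}+c$, and this is also true when $J_i=0$. Summing over $i<k$ and using (3.4) proves (3.2). ∎

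## 4. Application to the eigenvalues of kernel matrices

### 4.1. Relative decay

Put $\sigma=\min(\varepsilon^2R^2,1/2)$ and, for $j\ge1$,
$$
\eta_j=\begin{cases}\sigma/j&\text{for the Gaussian kernel,}\\ \sigma&\text{for inverse multiquadrics.}\end{cases}
$$
We use the conventions $\lambda_0=\infty$, $\lambda_{n+1}=0$ and $\Pi_0=0$.

**Theorem 4.1.** *Let $K$ be a Gaussian or inverse multiquadric kernel matrix satisfying Assumption (A).*

1. *For $1\le i<j\le n$ and every integer $s\ge1$,*
$$
j-i\ge Cs\,j^\nu\quad\Longrightarrow\quad\lambda_j\le\eta_j^s\,\lambda_i .
$$

2. *For $1\le j\le n$,*
$$
\sum_{i=1}^n\min\Big(\frac{\lambda_i}{\lambda_j},\frac{\lambda_j}{\lambda_i}\Big)\le Cj^\nu .
$$
*In particular, at most $Cj^\nu$ eigenvalues are within a factor $2$ of $\lambda_j$, and $\sum_{i\ge j}\lambda_i\le Cj^\nu\lambda_j$.*

3. *If $0\le j\le n$, $\tau>0$ and $\lambda_{j+1}\le\tau\le\lambda_j$, then $\|M(\tau)-\Pi_j\|_*\le C(1+j)^\nu$.*

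The proof is in the next subsection. By (2.3), part 1 can also be read forwards: for each $s$ there is a constant $C_s$ such that
$$
l\ge j+C_sj^\nu\quad\Longrightarrow\quad\lambda_l\le\eta_l^s\,\lambda_j . \tag{4.1}
$$

**Remark 4.2 (The exponent is optimal).** Let $\delta=d\ge2$, and let $V_{\le m}$ have full column rank. The indices $i=P_{m-1}+1$ and $j=P_m$, computed with $D=d$, belong to the same flat-limit group. Thus $\lambda_j/\lambda_i$ has a positive limit as $\varepsilon\to0$, while $\eta_j\to0$. Since $j-i=H_m-1$ has order $j^{1-1/d}$, part 1 fails for any smaller exponent. A bound on $\varepsilon R$ is needed too, because $K\to I$ as $\varepsilon\to\infty$.

**Remark 4.3 (Other kernels and measures).** Parts 1 and 2 are stable when each eigenvalue changes by a bounded factor. They therefore hold for any stationary kernel whose spectral density is bounded above and below by multiples of that of one of our kernels, with $C$ depending on these multiples.

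The weights $w_i$ play no role in the constants, so the theorem also holds for nodes with arbitrary positive masses. Any finite measure on the ball is a weak limit of finitely supported measures on its support, and the operators $T_0$ then converge in trace norm. Hence (1.2) and parts 1 and 2 (with $\delta=d\ge2$) also hold for the non-zero eigenvalues of the corresponding integral operators.

**Corollary 4.4 (Nyström approximation).** *Let $K$ be a Gaussian kernel matrix satisfying (A), and let $1\le j<n$. There is a set $S$ of at most $j+Cj^\nu$ nodes such that*
$$
\big\|K-K_{:,S}K_{S,S}^{-1}K_{S,:}\big\|_*\le\lambda_{j+1}.
$$

Thus the error in trace norm is at most the error of the best rank-$j$ approximation in operator norm.

*Proof.* Fix an integer $s\ge2$, to be chosen below, and let $l=j+1+\lceil C_s(j+1)^\nu\rceil$. If $l>n$, take all the nodes.

Otherwise we use the volume sampling theorem [9]. It states that any matrix has $k$ columns whose span approximates it with squared Frobenius error at most $k+1$ times the optimal rank-$k$ error. Applied to $K^{1/2}$ with $k=l-1$, it gives a set $S$ for which the trace-norm error above is at most
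$$
l\sum_{i\ge l}\lambda_i\le Cl^2\lambda_l\le Cl^2(2l)^{-s}\lambda_{j+1}.
$$
Here we used Theorem 4.1(2) and (4.1). It remains to choose $s$ with $2^s\ge C$. ∎

### 4.2. Proof of Theorem 4.1

We first restate Theorem 3.1 for regularised inverses.

**Lemma 4.5.** *Assume (A). Let $j,s\ge1$ be integers, and let $0<\eta_j^s\tau\le\tau'\le\tau$. Then*
$$
0\le N(\tau')-N(\tau)\le Cs\,\big(N(\tau')+j\big)^\nu .
$$

*Proof.* We claim that there are integers $k_0\le C$ and $p$ with $\kappa_{k_0,p}\le\eta_j$ and $p^\delta\le2^\delta j^\nu$. Note that $\theta\le C\sigma$.

For inverse multiquadrics take $p=0$. With $r_0^2=1-(1+t_0^2)^{-2}<1$, Example 2.2 gives
$$
\kappa_{k,0}\le\theta\,r_0^{2k-2}\max\{1,(b)_k/(D)_k\}.
$$
The maximum grows at most polynomially in $k$, so the claim holds.

For the Gaussian kernel take $p=\lceil j^{\nu/\delta}\rceil$. Since $(d+p)_k\ge\prod_{i=1}^k(p+i)\ge p^{k/2}\sqrt{k!}$, we have
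$$
\kappa_{k,p}\le\theta\,\frac{(2t_0^2)^{k-1}}{\sqrt{k!}}\;j^{-k\nu/(2\delta)} .
$$
This is at most $\sigma/j$ once $k$ exceeds a constant, which proves the claim.

Now apply (3.2) with $k=k_0s$ and $g(\lambda)=\lambda/(\lambda+\tau')$. Since $\kappa_{k,p}\le\eta_j^s$, we have $\operatorname{tr}g(\kappa_{k,p}K)=N(\tau'/\kappa_{k,p})\le N(\tau)$. Therefore
$$
N(\tau')^{1/\delta}\le\big(N(\tau)+Cj^\nu\big)^{1/\delta}+Cs .
$$
By (2.2), $N(\tau')-N(\tau)-Cj^\nu\le CsN(\tau')^\nu$, and the lemma follows. ∎

*Proof of Theorem 4.1.* We begin with part 3. Let $g_i=\lambda_i/(\lambda_i+\tau)$. Then $g_i\ge1/2$ for $i\le j$ and $g_i\le1/2$ for $i>j$, so
$$
e:=\|M(\tau)-\Pi_j\|_*=\sum_i\min(g_i,1-g_i).
$$
Each term is controlled by the effect of halving $\tau$:
$$
\frac{\lambda_i}{\lambda_i+\tau/2}-g_i\ge\frac12\,g_i(1-g_i)\ge\frac14\min(g_i,1-g_i).
$$
Since $\eta_1\le1/2$, Lemma 4.5 applies to $\tau'=\tau/2$. Using also $N(\tau/2)\le2N(\tau)\le2(j+e)$, we get
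$$
e\le4\big(N(\tau/2)-N(\tau)\big)\le C(1+j+e)^\nu .
$$
Part 3 follows from (2.3).

For part 2, take $\tau=\lambda_j$ and note that $\min(g_i,1-g_i)\ge\frac12\min(\lambda_i/\tau,\tau/\lambda_i)$.

For part 1, observe that part 3 gives
$$
|N(\lambda_l)-l|\le Cl^\nu\qquad(1\le l\le n). \tag{4.2}
$$
Suppose that $\lambda_j>\eta_j^s\lambda_i$. Then Lemma 4.5 applies with $\tau=\lambda_i$ and $\tau'=\lambda_j$, and (4.2) yields
$$
j-i\le N(\lambda_j)-N(\lambda_i)+Cj^\nu\le C's\,j^\nu .
$$
Part 1 therefore holds with any constant larger than $C'$. ∎

## 5. Eigenvectors and orthogonal polynomials

From now on the kernel is Gaussian. Let $\Phi$ be the $n\times\infty$ matrix with entries $\Phi_{i\alpha}=w_iz_i^\alpha/\sqrt{\alpha!}$, so that $K=\Phi\Phi^{\mathsf T}$. Its right singular vectors
$$
f_j=\lambda_j^{-1/2}\,\Phi^{\mathsf T}u_j,\qquad j=1,\dots,n, \tag{5.1}
$$
are orthonormal in $\ell^2(\mathbb N^d)$.

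### 5.1. A banded change of basis

In the flat limit, the change of basis from orthogonal polynomials to eigenvectors is block diagonal. At fixed $\varepsilon$ it is nearly banded, provided that the monomials are taken in a suitable order.

**Theorem 5.1.** *Let $K$ be a Gaussian kernel matrix satisfying (A). There are multi-indices $\alpha_1,\dots,\alpha_n$ such that the vectors*
$$
\big[e^{-\varepsilon^2\|x_i\|^2}x_i^{\alpha_l}\big]_{i=1}^n,\qquad l=1,\dots,n,
$$
*are linearly independent, and their Gram–Schmidt orthonormalisation $q_1,\dots,q_n$ has the following property. For all $i<j$ and every integer $s\ge1$,*
$$
j-i\ge Cs\,j^\nu\quad\Longrightarrow\quad\max\big(|q_i^{\mathsf T}u_j|,\,|q_j^{\mathsf T}u_i|\big)\le(\sigma/j)^s .
$$

Take $s=1$, use (2.3) and sum the squares. We see that $u_j$ lies within distance $\sigma\sqrt{2/j}$ of the span of the $q_i$ with $|i-j|\le Cj^\nu$.

**Remark 5.2.** The sequence $(\alpha_l)$ depends on the nodes and on $\varepsilon$, and we only prove that it exists. Some reordering is to be expected: squeezing the nodes towards a line leaves the column spaces of the $V_{\le m}$ unchanged, but makes $K$ converge to a univariate kernel matrix. Column pivoting is used for degenerate nodes in the RBF-QR method [17].

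### 5.2. Proof of Theorem 5.1

We choose the monomials at random. For a set $S\subset\mathbb N^d$ and a set $I\subset\{1,\dots,n\}$, let $F_{S,I}=[(f_l)_\alpha]_{\alpha\in S,\,l\in I}$. By the Cauchy–Binet formula,
$$
\sum_{|S|=|I|}\det(F_{S,I})^2=1 . \tag{5.2}
$$
Write $[j]=\{1,\dots,j\}$. The probability measure $\pi_j(S)=\det(F_{S,[j]})^2$ is the determinantal measure of the subspace spanned by $f_1,\dots,f_j$.

Lyons [18, Theorems 6.2 and 7.1] proved that the determinantal measures of two nested closed subspaces of $\ell^2$ can be coupled so that the random sets are nested. By composing these couplings we obtain random sets $S_1\subset\dots\subset S_n$, where $S_j$ has law $\pi_j$. Let $\alpha_j$ be the element added at step $j$, and let $\mathcal V_j$ be the span of the columns of $\Phi$ indexed by $S_j$.

**Lemma 5.3.** *Almost surely, $\mathcal V_j$ has a basis $u_l+\sum_{k>j}Z^{(j)}_{kl}u_k$, $l=1,\dots,j$. Moreover $\mathbb E\,(Z^{(j)}_{kl})^2\le\lambda_k/\lambda_l$.*

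*Proof.* The column of $\Phi$ with index $\alpha$ is $\sum_k\sqrt{\lambda_k}\,(f_k)_\alpha u_k$. Since $F_{S_j,[j]}$ is almost surely invertible, $\mathcal V_j$ has a basis of the stated form. By Cramer's rule,
$$
Z^{(j)}_{kl}=\pm\sqrt{\frac{\lambda_k}{\lambda_l}}\;\frac{\det F_{S_j,\,([j]\setminus\{l\})\cup\{k\}}}{\det F_{S_j,[j]}} .
$$
In the expectation of the square, the denominator cancels against $\pi_j$. The remaining sum is at most $1$ by (5.2). ∎

*Proof of Theorem 5.1.* The vectors in the statement are positive multiples of the selected columns of $\Phi$. By Lemma 5.3 they are almost surely independent, and $q_1,\dots,q_j$ span $\mathcal V_j$.

Let $i<j$. Since $q_i$ is a unit vector in $\mathcal V_i$,
$$
(q_i^{\mathsf T}u_j)^2=\Big(\sum_{l\le i}Z^{(i)}_{jl}\,q_i^{\mathsf T}u_l\Big)^2\le\sum_{l\le i}(Z^{(i)}_{jl})^2 .
$$
Since $q_j$ is a unit vector orthogonal to $\mathcal V_{j-1}$,
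$$
(q_j^{\mathsf T}u_i)^2=\Big(\sum_{k\ge j}Z^{(j-1)}_{ki}\,q_j^{\mathsf T}u_k\Big)^2\le\sum_{k\ge j}(Z^{(j-1)}_{ki})^2 .
$$
Put $\xi_{ij}=(q_i^{\mathsf T}u_j)^2+(q_j^{\mathsf T}u_i)^2$. Lemma 5.3 and Theorem 4.1(2) give
$$
\mathbb E\,\xi_{ij}\le\sum_{l\le i}\frac{\lambda_j}{\lambda_l}+\sum_{k\ge j}\frac{\lambda_k}{\lambda_i}\le Cj\,\frac{\lambda_j}{\lambda_i}.
$$

Consequently $\sum_{i<j}j^{-4}(\lambda_i/\lambda_j)\xi_{ij}$ has expectation at most $C\sum_jj^{-2}$. There is therefore an outcome for which
$$
\xi_{ij}\le C_0\,j^4\,\lambda_j/\lambda_i\qquad\text{for all }i<j,
$$
where $C_0$ is a constant. Fix an integer $s_0\ge4$ with $2^{s_0}\ge C_0$, and apply Theorem 4.1(1) with $2s+s_0$ in place of $s$. If $j-i\ge C(2+s_0)s\,j^\nu$, then $\xi_{ij}\le C_0j^4(\sigma/j)^{2s+s_0}\le(\sigma/j)^{2s}$. ∎

## 6. Eigenprojectors and the dependence on $\varepsilon$

### 6.1. Results

The three-term recurrence of orthogonal polynomials implies that polynomial projectors almost commute with the coordinates. The eigenprojectors of $K$ share this property.

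**Theorem 6.1.** *Let $K$ be a Gaussian kernel matrix satisfying (A). For $1\le j\le n$,*
$$
\sum_{i,i'}\|x_i-x_{i'}\|^2\,(\Pi_j)_{ii'}^2\le CR^2j^\nu .
$$

The L-ensemble with matrix $K/\tau$ is the random subset $S$ of the nodes with probabilities proportional to $\det(K_{S,S}/\tau)$. It is determinantal with marginal kernel $M(\tau)$, so $\mathbb E|S|=N(\tau)$.

**Corollary 6.2.** *Under the same assumptions, for every $\tau>0$ and every real Lipschitz function $f$ on the nodes,*
$$
\operatorname{Var}\sum_{i\in S}f(x_i)\le C\big(\|f\|_\infty^2+R^2\operatorname{Lip}(f)^2\big)\,\big(1+\mathbb E|S|\big)^{\nu}.
$$

The exponent $1-1/d$ is the one found by Bardenet and Hardy [3] for orthogonal polynomial ensembles. Such ensembles arise as flat limits of L-ensembles [4]. The corollary gives this rate without taking the limit and without any regularity of the data.

*Proof.* Write $M=M(\tau)$. The variance equals
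$$
\sum_if(x_i)^2(M-M^2)_{ii}+\frac12\sum_{i,i'}\big(f(x_i)-f(x_{i'})\big)^2M_{ii'}^2 .
$$
Let $j\le2N(\tau)$ be the number of eigenvalues that are at least $\tau$. Both $\operatorname{tr}(M-M^2)$ and $\|M-\Pi_j\|_F^2$ are at most $\|M-\Pi_j\|_*\le C(1+j)^\nu$. To conclude, use $M_{ii'}^2\le2(\Pi_j)_{ii'}^2+2(M-\Pi_j)_{ii'}^2$ and Theorem 6.1. ∎

The last theorem compares different values of $\varepsilon$ on the same nodes.

**Theorem 6.3.** *Let $K(\varepsilon)$ be the Gaussian kernel matrix.*

1. *For all nodes in $\mathbb R^d$ and all $\tau>0$, the function $\varepsilon\mapsto\varepsilon^{-d}\log\det\big(I+K(\varepsilon)/\tau\big)$ is non-increasing on $(0,\infty)$.*

2. *Let $0<\varepsilon_1\le\varepsilon_2$ and assume (A) for $\varepsilon_2$. Let $a\ge1$, and let $K'$ be a symmetric matrix with $a^{-1}K(\varepsilon_1)\preceq K'\preceq K(\varepsilon_2)$. Then the leading eigenprojectors $\Pi_j$ of $K(\varepsilon_1)$ and $\Pi_j'$ of $K'$ satisfy*
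$$
\|\Pi_j'-\Pi_j\|_F^2\le Cj^\nu+Cj\,\frac{\log(a\varepsilon_2/\varepsilon_1)}{\log(j+1)}\qquad(1\le j\le n).
$$

The Fourier representation of the Gaussian shows that $\varepsilon^dK(\varepsilon)$ increases with $\varepsilon$ in the Loewner order. Part 2 thus applies to $K'=K(\varepsilon_2)$ with $a=(\varepsilon_2/\varepsilon_1)^d$. After rescaling $K'$, it also applies to any stationary kernel whose spectral density lies between multiples of two Gaussians. The trivial bound is $2j$, so for large $j$ these kernels share most of their leading eigenspace.

### 6.2. A sum rule

For $a=1,\dots,d$ let $Y_a=\operatorname{diag}(z_1^{(a)},\dots,z_n^{(a)})$, where $z_i=\sqrt2\,\varepsilon x_i$. Put
$$
y_{il}=\sum_a(u_i^{\mathsf T}Y_au_l)^2 .
$$
These numbers are symmetric in $i$ and $l$, and $\sum_iy_{il}\le\theta$.

**Lemma 6.4.** *For all nodes, all $\varepsilon>0$ and all $g_1\ge\dots\ge g_n\ge0$,*
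$$
\sum_{i<l}y_{il}\Big(\frac{\lambda_i}{\lambda_l}-\frac{\lambda_l}{\lambda_i}\Big)(g_i-g_l)\le d\sum_ig_i, \tag{6.1}
$$
*and every term on the left is non-negative. Moreover, for $h$ smooth on $(0,\infty)$,*
$$
\varepsilon\frac{\mathrm d}{\mathrm d\varepsilon}\operatorname{tr}h(K)=2\sum_{i<l}y_{il}\big(h'(\lambda_l)-h'(\lambda_i)\big)(\lambda_i-\lambda_l). \tag{6.2}
$$

*Proof.* Define $(\partial_af)_\alpha=\sqrt{\alpha_a+1}\,f_{\alpha+e_a}$. The vectors (5.1) satisfy $\sum_\alpha|\alpha|(f_i)_\alpha^2<\infty$. They thus lie in the domains of $\partial_a$ and $\partial_a^*$, and
$$
\|\partial_a^*f_i\|^2=\sum_\alpha(\alpha_a+1)(f_i)_\alpha^2=\|\partial_af_i\|^2+1 .
$$
From $\partial_a\Phi^{\mathsf T}=\Phi^{\mathsf T}Y_a$ we get
$$
\partial_af_i=\sum_l\sqrt{\lambda_l/\lambda_i}\,(u_l^{\mathsf T}Y_au_i)\,f_l .
$$
Hence $\sum_a\|\partial_af_i\|^2=\sum_ly_{il}\lambda_l/\lambda_i$. By Bessel's inequality,
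$$
\sum_a\|\partial_a^*f_i\|^2\ge\sum_{a,l}\langle f_i,\partial_af_l\rangle^2=\sum_ly_{il}\lambda_i/\lambda_l .
$$
It follows that $\sum_ly_{il}(\lambda_i/\lambda_l-\lambda_l/\lambda_i)\le d$ for each $i$. Multiplying by $g_i$ and summing gives (6.1).

For (6.2), entrywise differentiation gives $\varepsilon\,\mathrm dK/\mathrm d\varepsilon=-\sum_a(Y_a^2K-2Y_aKY_a+KY_a^2)$. Multiply by $h'(K)$ and take the trace in the eigenbasis. ∎

### 6.3. Proofs of Theorems 6.1 and 6.3

*Proof of Theorem 6.1.* The sum to be bounded equals
$$
\frac1{2\varepsilon^2}\sum_a\|Y_a\Pi_j-\Pi_jY_a\|_F^2=\frac1{\varepsilon^2}\sum_{i\le j<l}y_{il}.
$$
Let $C_1$ be the constant in (4.1) for $s=1$. The terms with $l<j+C_1j^\nu$ contribute at most $C_1j^\nu\theta$ to the last sum.

For the other terms, (4.1) gives $\lambda_i/\lambda_l\ge j/\sigma\ge2$, so $\lambda_i/\lambda_l-\lambda_l/\lambda_i\ge j/(2\sigma)$. Apply (6.1) with $g_i=1$ for $i\le j$ and $g_i=0$ otherwise. It shows that these terms contribute at most $2d\sigma\le d\theta$. Since $\theta/\varepsilon^2=2R^2$, the theorem follows. ∎

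*Proof of Theorem 6.3(1).* Let $h(\lambda)=\log(1+\lambda/\tau)$. For $i<l$ put $x=h(\lambda_i)-h(\lambda_l)$, so that $0\le x\le\log(\lambda_i/\lambda_l)$. Since $\tanh(x/2)\le x/2$,
$$
2\big(h'(\lambda_l)-h'(\lambda_i)\big)(\lambda_i-\lambda_l)=8\sinh^2(x/2)\le2x\sinh x\le\Big(\frac{\lambda_i}{\lambda_l}-\frac{\lambda_l}{\lambda_i}\Big)x .
$$
By (6.2) and (6.1) with $g_i=h(\lambda_i)$, we obtain $\varepsilon\frac{\mathrm d}{\mathrm d\varepsilon}\operatorname{tr}h(K)\le d\operatorname{tr}h(K)$. This is the claim. ∎

*Proof of Theorem 6.3(2).* Put $L=\delta^{-1}\log j$ and $\rho=\log(a\varepsilon_2/\varepsilon_1)$. The left side is at most $2j$, so we may assume $e^L\ge2$ and $\rho\le L$. Let $\tau$ be the $j$-th eigenvalue of $K(\varepsilon_1)$, let $\tau_1=e^L\tau$, and define
$$
h(\lambda)=\frac1L\int_0^L\frac{\lambda}{\lambda+e^t\tau}\,\mathrm dt,\qquad\Theta(\varepsilon)=\operatorname{tr}h(K(\varepsilon)).
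$$
The function $h$ is operator monotone and takes values in $[0,1]$.

*Step 1: $\Theta$ grows slowly.* Fix $\varepsilon\in[\varepsilon_1,\varepsilon_2]$. In this step $\lambda_i$, $y_{il}$ and $N$ refer to $K(\varepsilon)$, which satisfies (A). Note that $N(\tau_1)\le\Theta$. Put
$$
g_i=\frac{\lambda_i}{\lambda_i+\tau_1},\qquad b_l=\frac{\lambda_l}{\lambda_l+\tau}-g_l=L\lambda_lh'(\lambda_l).
$$
By (6.2),
$$
\varepsilon\Theta'(\varepsilon)\le\frac2L\sum_{i<l}y_{il}\,\frac{\lambda_i}{\lambda_l}\,b_l .
$$

If $\lambda_i\ge e^L\lambda_l$, then $b_l\le g_i-g_l$ and $\lambda_i/\lambda_l\le2(\lambda_i/\lambda_l-\lambda_l/\lambda_i)$. By (6.1), these pairs contribute at most $2dN(\tau_1)\le2d\Theta$ to the sum.

The remaining pairs contribute at most
$$
e^L\theta\sum_lb_l=j^{1-\nu}\theta\,\big(N(\tau)-N(\tau_1)\big).
$$
Since $\eta_j\tau_1\le\tau$, Lemma 4.5 and (2.3) give $N(\tau)-N(\tau_1)\le C(\Theta+j)^\nu$.

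Altogether $\varepsilon\Theta'\le C(\Theta+j)/L$. By (4.2), $\Theta(\varepsilon_1)\le j+Cj^\nu$. We integrate the differential inequality and use $\log(\varepsilon_2/\varepsilon_1)\le\rho\le L$ to get
$$
\Theta(\varepsilon_2)\le j+Cj^\nu+Cj\rho/L . \tag{6.3}
$$

*Step 2: comparison of projectors.* Now $M$ and $N$ refer to $K(\varepsilon_1)$. Since $ae^L\le j^2$, operator monotonicity gives
$$
M(j^2\tau)\preceq h\big(a^{-1}K(\varepsilon_1)\big)\preceq h(K')\preceq h(K(\varepsilon_2)).
$$
By Lemma 4.5 with $s=2$ and Theorem 4.1(3),
$$
\|M(j^2\tau)-\Pi_j\|_*\le N(\tau)-N(j^2\tau)+\|M(\tau)-\Pi_j\|_*\le Cj^\nu .
$$
In particular $N(j^2\tau)\ge j-Cj^\nu$. Combining these facts with (6.3),
$$
\|h(K')-\Pi_j\|_*\le\Theta(\varepsilon_2)-N(j^2\tau)+Cj^\nu\le Cj^\nu+Cj\rho/L .
$$

The same bound holds for $\|h(K')-\Pi_j\|_F^2$, because $h(K')-\Pi_j$ has operator norm at most $1$. Since $h$ is increasing, Ky Fan's principle shows that $\Pi_j'$ is a nearest rank-$j$ orthogonal projector to $h(K')$ in Frobenius norm. Hence $\|\Pi_j'-\Pi_j\|_F\le2\|h(K')-\Pi_j\|_F$, which completes the proof. ∎

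## 7. Conclusion

For the Gaussian kernel with $\varepsilon R$ bounded, three features of the flat limit have counterparts that hold uniformly over node sets. Groups of comparable eigenvalues are no larger, up to a constant, than spaces of homogeneous polynomials. Regularised inverses are nearly projectors. Eigenvectors are nearly combinations of neighbouring orthogonal polynomials. All three rest on the growth inequality of Theorem 3.1.

The method needs a dot-product form, or a comparison with one, so it does not cover every smooth kernel treated in [21]. We have not optimised the dependence of the constants on $\varepsilon R$ in Sections 4–6, and we have no efficient algorithm for the ordering in Theorem 5.1. We also do not know whether $k!$ in (1.2) can be replaced by $(m+k)!/m!$, which is the factor suggested by the Taylor coefficients.
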